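# Principal Angles without Principal Vectors: Order-Optimal RIP Conditions for Convex Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-weight nuclear norm minimization gives each direction of a prior subspace its own weight, chosen from the corresponding principal angle. Placing these weights also requires the principal vectors, which depend on the unknown matrix. We determine what can be guaranteed from the angles alone. We treat real $n\times n$ matrices of rank $r$, priors of dimension $r'$, one list of angle bounds shared by the column and row spaces, and the restricted isometry property (RIP) of order $k$, where $4(r+r')\le k\le n/3$. For every nonzero list of bounds below $90^\circ$, we find up to an absolute constant the largest squared restricted condition number that any convex regularizer can tolerate. It is attained by a new norm, the nuclear norm of a bordered matrix with a free corner. This threshold can be smaller than the one with known principal vectors by a factor of order $r^{1/3}$. Without the vectors, multiple positive weights gain at most a constant over one weight per side, and they can fall short of the new norm by a factor of order $r^{1/3}$. Both exponents are sharp.

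## I. Introduction

In channel tracking, collaborative filtering and seismic interpolation, a nearly low-rank matrix $X\in\mathbb R^{n\times n}$ must be estimated from data $y$ with $\|y-\mathcal A(X)\|_2\le\eta$, where $\mathcal A$ is linear. Convex methods solve

$$\min_Z f(Z)\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le\eta .\tag{1}$$

The standard choice of $f$ is the nuclear norm [1]. Often an earlier estimate supplies $r'$-dimensional subspaces $\widetilde{\mathcal U},\widetilde{\mathcal V}$ close to the column and row spaces of $X$. For this setting, Fazael Ardakani, Daei and Haddadi [2] proposed

$$f_{\Lambda,\Gamma}(Z)=\|QZQ'\|_*,\qquad Q=\widetilde U\Lambda\widetilde U^T+P_{\widetilde{\mathcal U}^\perp},\qquad Q'=\widetilde V\Gamma\widetilde V^T+P_{\widetilde{\mathcal V}^\perp}.\tag{2}$$

Here $\widetilde U,\widetilde V$ are orthonormal bases of the priors, and $\Lambda,\Gamma$ are diagonal. We take their entries in $(0,1]$.

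In [2] the weights are computed from the principal angles. However, both the analysis and the synthetic experiments there take the columns of $\widetilde U,\widetilde V$ to be the *principal vectors* of the priors relative to the true subspaces. With a single weight this choice is harmless, since (2) then does not depend on the bases. With several weights it is additional information: one must know which direction of the prior is inaccurate. A bound on how fast a subspace drifts does not reveal this. We therefore ask how far the guarantee of [2] can be improved, by any convex $f$, when only the angles are known.

### A. Contributions

Under the assumptions of Section II, we obtain three results.

1. We prove a limit on the RIP condition of every convex regularizer, and we construct a norm that meets it up to an absolute constant.
2. We show that any choice of multiple weights is matched, up to a constant, by one weight per side.
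3. We show that the missing principal vectors cost a factor of order $r^{1/3}$ in the worst case. Restricting $f$ to the form (2) has a worst-case cost of the same order.

### B. Related Works and Key Differences

Aravkin et al. [3] introduced (2) with one weight per side, and Eftekhari, Yang and Wakin [4] gave its RIP analysis. The multi-weight condition of [2] builds on [4]. Both conditions are only sufficient. Daei, Amini and Haddadi [5] tune the weights for Gaussian measurements. The later work [6] carries multiple weights to matrix completion, with the same choice of bases as [2]. López [7] weights a subspace of matrices, and Chiang, Hsieh and Dhillon [8] penalize separately the part of the matrix that the prior explains. None of these works gives a limit for all convex regularizers.

Without priors, Cai and Zhang [9] found the sharp high-order RIP condition for the nuclear norm. Traonmilin, Gribonval and Vaiter [10] showed that the nuclear norm is an optimal convex regularizer for RIP-based criteria. We borrow from [10] the idea of maximizing a regularizer over an orbit. Operators with a one-dimensional kernel appear in [9], [11], and the proof of our Lemma 2 is the usual splitting argument of [1]. The new ingredients are the bordered norm, the rank bound of Lemma 4, and a descent direction that couples the large principal angles to the small ones.

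### C. Outline and Notations

Section II fixes the model and treats known principal vectors. Section III gives the main result, and Section IV treats multiple weights. Section V concludes, and the proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## II. Weighting with Known Principal Vectors

Throughout, $r\le r'$ and $4(r+r')\le k\le n/3$.

**Definition 1.** The operator $\mathcal A$ satisfies the RIP of order $k$ with constant $\delta<1$ if $(1-\delta)\|Z\|_F\le\|\mathcal A(Z)\|_2\le(1+\delta)\|Z\|_F$ whenever $\operatorname{rank}Z\le k$. Its restricted condition number $\kappa(\mathcal A)$ is the ratio of the largest to the smallest value of $\|\mathcal A(Z)\|_2$ over such $Z$ with $\|Z\|_F=1$.

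When $\kappa=\kappa(\mathcal A)$ is finite, we scale $\mathcal A$ so that $\kappa=(1+\delta)/(1-\delta)$.

An $r$-dimensional subspace $\mathcal U$ has an orthonormal basis

$$u_i=\cos\vartheta_i\,e_i+\sin\vartheta_i\,p_i,\qquad\vartheta_1\ge\dots\ge\vartheta_r,\tag{3}$$

with orthonormal $e_i\in\widetilde{\mathcal U}$ and orthonormal $p_i\in\widetilde{\mathcal U}^\perp$. The $\vartheta_i$ are the principal angles, and the $e_i$ are the principal vectors of the prior.

Fix $90^\circ>\theta_1\ge\dots\ge\theta_r\ge0$ with $\theta_1>0$. Let $\mathcal M$ be the set of rank-$r$ matrices whose column and row spaces both have $i$-th principal angle at most $\theta_i$, for every $i$.

**Definition 2.** The threshold $K(f)$ is the infimum of $\kappa(\mathcal A)^2$ over the operators for which some $X\in\mathcal M$ is not the unique solution of (1) with $y=\mathcal A(X)$ and $\eta=0$.

Thus $\kappa^2<K(f)$ is the weakest RIP condition under which $f$ recovers all of $\mathcal M$. Put $t_i=\tan\theta_i$, and for $0<\lambda\le1$ define

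$$a_i(\lambda)=\min\{1,t_i^2/\lambda^2\},\qquad L(\lambda)=\sum_ia_i(\lambda),\qquad N(\lambda)=\#\{i:t_i>\lambda\}.$$

With $\rho_0=L(1)=\sum_i\min\{1,t_i^2\}$, we have

$$N(\lambda)\le L(\lambda)\le\rho_0/\lambda^2.\tag{4}$$

The first theorem serves as a benchmark.

**Theorem 1.** Let $\mathcal M_0$ consist of the matrices in $\mathcal M$ whose principal vectors are, in order, the first $r$ columns of $\widetilde U$ and $\widetilde V$. With suitable weights, (2) recovers all of $\mathcal M_0$ whenever $\kappa^2\le k/(256\rho_0)$. Every real-valued convex $f$ fails on $\mathcal M_0$ for some operator with $\kappa^2\le14k/\rho_0$.

*Proof.* See Appendix B and Step 1 of Appendix C.

## III. Recovery from the Angles Alone

For $0<\lambda\le\mu\le1$, take $\Lambda=\Gamma=\lambda I$ in (2) and define the *bordered norm*

$$\|Z\|_{\lambda,\mu}=\min_{Y\in\mathbb R^{r'\times r'}}\left\|\begin{bmatrix}Y&2\mu\,\widetilde U^TZQ'\\2\mu\,QZ\widetilde V&QZQ'\end{bmatrix}\right\|_*.\tag{5}$$

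This is a seminorm that dominates $\|QZQ'\|_*$, so it is a norm. It does not depend on the bases, and it makes (1) a semidefinite program. The choice $Y=4\mu^2\widetilde U^TZ\widetilde V$ shows that $\|Z\|_{\lambda,\mu}\le5\|Z\|_*$. Set

$$R(\lambda,\mu)=\mu^2\big(r\lambda^2+L(\lambda)\big)+N(\mu),\qquad\rho=\inf_{0<\lambda\le\mu\le1}R(\lambda,\mu).\tag{6}$$

**Theorem 2.** Under the assumptions of Section II, the following hold.

(a) Every convex $f:\mathbb R^{n\times n}\to\mathbb R$ has $K(f)\le2400\,k/\rho$. This remains true if $\mathcal M$ is restricted to matrices whose angles are exactly $\theta_1,\dots,\theta_r$.

(b) Let $X=X_r+X_{r^+}$ with $X_r\in\mathcal M$, and suppose that $\kappa^2\le k/(576\,R(\lambda,\mu))$. Then every solution $\widehat X$ of (1) with $f=\|\cdot\|_{\lambda,\mu}$ satisfies

$$\|\widehat X-X\|_F\le\frac{60\kappa}{\sqrt k}\|X_{r^+}\|_*+\frac{4\eta}{1-\delta}.$$

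Consequently, the supremum of $K(f)$ over convex $f$ is of order $k/\rho$.

*Proof.* See Appendices B and C.

**Remark 1.** In (a), $f$ may depend in any way on the priors, their bases and the angle bounds. In terms of Definition 1, the optimal threshold is $1-\delta\asymp\sqrt{\rho/k}$.

**Remark 2.** The condition of [2, Theorem 2] is $\kappa^2\le15/(\alpha_3^2+\alpha_4^2)$ at $k=32r$. When both largest angles equal $\theta_1$, their $\alpha_3$ is at least $2\sqrt{\sin\theta_1}$ for all weights. That condition therefore never permits $\kappa^2>4/\sin\theta_1$. For $t_1\le1$ we have $R(t_1,t_1)\le2rt_1^2$. So for $r'\le7r$, Theorem 2 permits at least $\kappa^2=1/(36t_1^2)$, without principal vectors. Our constants are not optimized, and the gain appears for small angles or large rank.

**Remark 3.** Some relation between $k$ and $r'$ is necessary. Suppose that $r'\ge r+2k$. Then $K(f)\le2+4k/r$ for every convex $f$, however small the angles are (see the end of Appendix C). The nuclear norm reaches this order without any prior [9].

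## IV. Non-Uniform Weighting without Principal Vectors

For $\lambda,\gamma\in(0,1]$, define

$$S(\lambda,\gamma)=r\lambda^2\gamma^2+\gamma^2L(\lambda)+\lambda^2L(\gamma)+\sum_{i:\,t_i^2>\lambda\gamma}a_i(\lambda)a_i(\gamma),\qquad\rho_w=\inf S.\tag{7}$$

**Theorem 3.** One weight per side gives $K(f_{\lambda I,\gamma I})\ge k/(256\,S(\lambda,\gamma))$. Conversely, fix any bases and any $\Lambda,\Gamma$ in (2). Let $\lambda_0,\gamma_0$ be medians of their first $r$ diagonal entries, and put $\lambda=\min\{1,4\lambda_0\}$ and $\gamma=\min\{1,4\gamma_0\}$. Then

$$K(f_{\Lambda,\Gamma})\lesssim k/S(\lambda,\gamma)\lesssim K(f_{\lambda I,\gamma I}).$$

In particular, $\sup_{\Lambda,\Gamma}K(f_{\Lambda,\Gamma})\asymp k/\rho_w$.

*Proof.* See Appendix D.

**Corollary 1.** We have $\rho_0\le\rho\le3r^{1/3}\rho_0$ and $\rho\lesssim\rho_w\le4r^{1/3}\rho$. For every $r\ge2$, the first row of Table I has $\rho\asymp r^{1/3}\rho_0$, and the second has $\rho_w\asymp r^{1/3}\rho$.

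*Proof.* See Appendix E.

**Table I.** Order of the tolerated $\kappa^2$ for $r'=r$ and $k=32r$.

| $(t_1,\dots,t_r)$ | Condition of [2] | Best weights, angles only | Best convex $f$, angles only | Known principal vectors |
|---|---|---|---|---|
| $(r^{-1/6},r^{-2/3},\dots,r^{-2/3})$ | $O(r^{1/6})$ | $r$ | $r$ | $r^{4/3}$ |
| $(r^{-1/3},0,\dots,0)$ | $O(r^{1/3})$ | $r^{4/3}$ | $r^{5/3}$ | $r^{5/3}$ |

## V. Conclusion

For a common list of column and row angle bounds, we determined up to constants the best RIP condition that convex recovery can achieve. In this model, multiple weights gain more than a constant only when they have information about the principal vectors. The bordered norm uses the angles optimally without that information.

The results concern worst-case RIP guarantees and do not count random measurements. The hard matrices in Theorem 2(a) may have widely spread singular values. Sharp constants, and the optimal threshold for two different lists of angles, remain open.

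## Appendix A. Necessary Lemmas

### A. Constructing the Bases

**Lemma 1.** In (3), suppose that $\vartheta_i\le\theta_i$ and $Qe_i=\lambda_ie_i$. Put

$$\hat u_i=\cos\psi_i\,e_i+\sin\psi_i\,p_i,\qquad\tan\psi_i=\tan\vartheta_i/\lambda_i.$$

These vectors form an orthonormal basis $\hat U$ of $Q\mathcal U\subset\mathcal U+\widetilde{\mathcal U}$. Moreover, $\sin^2\psi_i\le a_i(\lambda_i)$, and the vectors $Q\hat u_i$ are orthogonal with $\|Q\hat u_i\|_2^2\le\lambda_i^2+a_i(\lambda_i)$.

*Proof.* The vector $\hat u_i$ is $Qu_i$ normalized, and $Q\hat u_i=\lambda_i\cos\psi_i\,e_i+\sin\psi_i\,p_i$. ∎

For the row space $\mathcal V$ we write $\hat V,\hat v_i,\psi_i',e_i',p_i'$.

### B. Null Space Property

Let $X_r\in\mathcal M$ have column and row spaces $\mathcal U,\mathcal V$, and put

$$\mathcal F(H)=P_{(\mathcal U+\widetilde{\mathcal U})^\perp}HP_{(\mathcal V+\widetilde{\mathcal V})^\perp}.$$

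Call $G$ a *certificate* for a norm $f$ at $X_r$ if

$$f(X_r+H)\ge f(X_r)+\langle G,H\rangle+\|\mathcal F(H)\|_*\quad\text{for all }H.\tag{8}$$

**Lemma 2.** If $G$ is a certificate and $\kappa^2\|G\|_F^2\le k/32$, then every solution of (1) satisfies

$$\|\widehat X-X\|_F\le\frac{12\kappa}{\sqrt k}f(X-X_r)+\frac{4\eta}{1-\delta}.$$

*Proof.* Let $H=\widehat X-X$. Optimality and the triangle inequality give $f(X_r+H)\le f(X_r)+2f(X-X_r)$. By (8),

$$\|\mathcal F(H)\|_*\le\|G\|_F\|H\|_F+2f(X-X_r).$$

The matrix $H_0=H-\mathcal F(H)$ has rank at most $2(r+r')\le\lfloor k/2\rfloor$. Split the SVD of $\mathcal F(H)$ into consecutive groups $H_1,H_2,\dots$ of $\lceil k/2\rceil$ terms, in decreasing order. Then

$$b:=\sum_{i\ge2}\|H_i\|_F\le\sqrt{2/k}\,\|\mathcal F(H)\|_*.$$

The RIP gives $(1-\delta)\|H_0+H_1\|_F\le2\eta+(1+\delta)b$. Hence $\|H\|_F\le2\eta/(1-\delta)+2\kappa b$. Since $2\kappa\sqrt{2/k}\,\|G\|_F\le1/2$, rearranging proves the claim. ∎

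Our certificates all use the following observation. Let $F$ be the partial isometry in the polar decomposition of $\mathcal F(H)$. Then

$$QFQ'=F,\qquad\langle F,X_r+H\rangle=\|\mathcal F(H)\|_*.\tag{9}$$

Suppose that $\|E\|\le1$, that $\langle E,QX_rQ'\rangle=\|QX_rQ'\|_*$, and that $E$ has its column and row spaces in $\mathcal U+\widetilde{\mathcal U}$ and $\mathcal V+\widetilde{\mathcal V}$. Then $\|E+F\|\le1$. Pairing $E+F$ with $Q(X_r+H)Q'$ shows that $QEQ'$ is a certificate for (2).

### C. Operators with a Prescribed Kernel

For $H\ne0$, let $\mathcal A_H$ be the orthogonal projection onto $H^\perp$ in $\mathbb R^{n\times n}$. For orthonormal $q_1,\dots,q_{2k}$, put

$$W=\frac1{2k}\sum_{l=1}^{2k}q_lq_l^T.$$

**Lemma 3.** We have $\kappa(\mathcal A_H)^2\le\chi(H):=\|H\|_F^2/\sum_{i>k}\sigma_i(H)^2$. If the column and row spaces of $H_0$ are orthogonal to all $q_l$, then

$$\chi(W+H_0)\le2+4k\|H_0\|_F^2.$$

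*Proof.* If $\operatorname{rank}Z\le k$ and $\|Z\|_F=1$, then $\langle Z,H\rangle^2\le\sum_{i\le k}\sigma_i(H)^2$. So $1/\chi(H)\le\|\mathcal A_H(Z)\|_F^2\le1$. The matrix $W+H_0$ has squared Frobenius norm $1/(2k)+\|H_0\|_F^2$. At least $2k$ of its singular values equal $1/(2k)$, so the denominator of $\chi$ is at least $1/(4k)$. ∎

### D. Completing a Free Corner

**Lemma 4.** Let $D\in\mathbb R^{r\times r}$ be invertible. Suppose that each of $M,M'\in\mathbb R^{r'\times r}$ has at most $j$ of its $r$ singular values in $[0,1]$. Let $Y$ minimize the nuclear norm of

$$\mathsf Z=\begin{bmatrix}Y&MD\\DM'^T&D\end{bmatrix}.$$

Then there is a matrix $E=\begin{bmatrix}0&E_1\\E_2&E_3\end{bmatrix}$ with $\|E\|\le1$, $\langle E,\mathsf Z\rangle=\|\mathsf Z\|_*$ and $\operatorname{rank}E_3\le2j$.

*Proof.* By the optimality of $Y$, some subgradient $E$ of the nuclear norm at $\mathsf Z$ has a zero corner. Every subgradient is the polar factor of $\mathsf Z$ plus a contraction orthogonal to its column and row spaces [12]. Hence $\mathsf P_1=(\mathsf Z\mathsf Z^T)^{1/2}$ and $\mathsf P_2=(\mathsf Z^T\mathsf Z)^{1/2}$ satisfy

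$$\mathsf Z=\mathsf P_1E=E\mathsf P_2,\qquad\mathsf P_1=\mathsf ZE^T,\qquad\mathsf P_2=E^T\mathsf Z.$$

Let $P_1,P_2$ be the lower right $r\times r$ blocks of $\mathsf P_1,\mathsf P_2$. Since the corner of $E$ is zero, comparing blocks gives

$$DM'^T=P_1E_2,\qquad MD=E_1P_2,\tag{10}$$

$$P_1(I-E_2E_2^T)=DE_3^T,\qquad(I-E_1^TE_1)P_2=E_3^TD.\tag{11}$$

Define

$$\Sigma=\begin{bmatrix}P_1&D\\D^T&P_2\end{bmatrix},\qquad\Pi=\begin{bmatrix}I-E_2E_2^T&-E_3\\-E_3^T&I-E_1^TE_1\end{bmatrix}.$$

The matrix $\Sigma$ is a principal submatrix of $\begin{bmatrix}\mathsf P_1&\mathsf Z\\\mathsf Z^T&\mathsf P_2\end{bmatrix}\succeq0$. The matrix $\Pi$ is the Schur complement of the $2r'$ corner coordinates in $\begin{bmatrix}I&-E\\-E^T&I\end{bmatrix}\succeq0$. So both are positive semidefinite, and (11) gives $\operatorname{tr}(\Sigma\Pi)=0$. Therefore $\Sigma\Pi=0$, and

$$\operatorname{rank}E_3\le\operatorname{rank}\Pi\le\dim\ker\Sigma.$$

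If $(x,z)\in\ker\Sigma$, then $P_1x=-Dz$ and $P_2z=-D^Tx$. By (10),

$$\|MDz\|_2\le\|D^Tx\|_2,\qquad\|M'D^Tx\|_2\le\|Dz\|_2.\tag{12}$$

Each of $M,M'$ strictly lengthens all nonzero vectors in a subspace of codimension at most $j$. If $\dim\ker\Sigma>2j$, some nonzero $(x,z)\in\ker\Sigma$ has $Dz$ and $D^Tx$ in these two subspaces. As $D$ is invertible, these two vectors are not both zero. This contradicts the sum of the inequalities (12). ∎

## Appendix B. Recovery Guarantees in Theorems 1 and 2

By Lemma 1, in both cases below we can write $QX_rQ'=\hat UD\hat V^T$ with $D$ invertible. Let $O$ be the orthogonal polar factor of $D$.

*Theorem 1.* Following the square-root rule of [4], choose

$$\lambda_i^2=\gamma_i^2=\max\big\{\min\{1,t_i\},\sqrt{\rho_0/r}\big\}\qquad(i\le r),$$

and set the other weights to $1$. Then $a_i(\lambda_i)\le\lambda_i^2$. The matrix $G=Q\hat UO\hat V^TQ'$ is a certificate. Since $(O_{il}^2)$ is doubly stochastic,

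$$\|G\|_F^2\le4\sum_{i,l}O_{il}^2\lambda_i^2\lambda_l^2\le4\sum_i\lambda_i^4\le8\rho_0.$$

Lemma 2 gives the guarantee.

*Theorem 2(b).* At $Z=X_r$, the two borders in (5) are $MD\hat V^T$ and $\hat UDM'^T$, where

$$M=\frac{2\mu}\lambda\widetilde U^T\hat U,\qquad M'=\frac{2\mu}\lambda\widetilde V^T\hat V.$$

The singular values of $M$ are $2\mu/\sqrt{\lambda^2+\tan^2\vartheta_i}$, and they exceed $1$ when $t_i\le\mu$. The same holds for $M'$. So Lemma 4 applies with $j=N(\mu)$, and $\|X_r\|_{\lambda,\mu}=\|\mathsf Z\|_*$.

The matrix

$$\begin{bmatrix}0&E_1\hat V^T\\\hat UE_2&\hat UE_3\hat V^T+F\end{bmatrix}$$

is a contraction with a zero corner. Pair it with the bordered matrix of $X_r+H$ and use (9). This gives (8) with

$$G=2\mu\,\widetilde UE_1(Q'\hat V)^T+2\mu\,(Q\hat U)E_2\widetilde V^T+(Q\hat U)E_3(Q'\hat V)^T.$$

By Lemmas 1 and 4,

$$\|G\|_F\le4\mu\sqrt{r\lambda^2+L(\lambda)}+\sqrt{2N(\mu)}\le\sqrt{18R(\lambda,\mu)}.$$

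Lemma 2 and the bound $\|\cdot\|_{\lambda,\mu}\le5\|\cdot\|_*$ finish the proof. ∎

## Appendix C. Proof of Theorem 2(a)

After an orthogonal change of coordinates on the right, we may assume that $\widetilde U=\widetilde V$. Let $\mathcal G$ be the group of maps $Z\mapsto O_1ZO_2^T$, where $O_1,O_2$ are orthogonal and preserve $\widetilde{\mathcal U}$. These maps preserve principal angles. Let $\mathcal C(X)$ be the convex cone generated by $\{gX-X:g\in\mathcal G\}$.

**Lemma 5.** If $X\in\mathcal M$ and $0\ne H\in\mathcal C(X)$, then every real-valued convex $f$ fails to recover some $gX$ from an operator with $\kappa^2\le\chi(H)$. The same holds with any closed subgroup in place of $\mathcal G$.

*Proof.* Let $gX$ maximize the continuous function $f$ on the compact orbit of $X$. For small $\epsilon>0$, the matrix $gX+\epsilon\,gH$ lies in the convex hull of the orbit. So its value is at most $f(gX)$. The operator $\mathcal A_{gH}$ does not distinguish it from $gX$, and $\chi(gH)=\chi(H)$. ∎

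Let $e_1,\dots,e_r$ be the first columns of $\widetilde U$. Choose orthonormal $p_1,\dots,p_r,q_1,\dots,q_{2k}$ in $\widetilde{\mathcal U}^\perp$, and put

$$w_i=e_i+t_ip_i,\qquad J_i=e_ip_i^T+p_ie_i^T,\qquad T_i=w_iw_i^T-e_ie_i^T=t_iJ_i+t_i^2p_ip_i^T.$$

For any $x_i>0$, the matrix $X=\sum_ix_iw_iw_i^T$ has angles exactly $\theta_1,\dots,\theta_r$. Note also that $\rho_0\le r$ and $\rho\le R(1,1)\le3r\le k$.

**Step 1: moving one direction at a time.** Exchange $p_i$ with $\pm q_l$ on both sides, and average over the sign and over $l$. This changes $X$ by $x_i(t_i^2W-T_i)$. Hence, when $t_i>0$,

$$C_i:=W-p_ip_i^T-J_i/t_i\in\mathcal C(X).\tag{13}$$

The matrices $C_i-W$ are mutually orthogonal, with $\|C_i-W\|_F^2\le3/a_i(1)$. Averaging the $C_i$ with weights $a_i(1)/\rho_0$ gives $W+H_0$ with $\|H_0\|_F^2\le3/\rho_0$. By Lemmas 3 and 5, recovery fails for an operator with $\kappa^2\le2+12k/\rho_0$.

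These moves belong to the subgroup that fixes $\widetilde{\mathcal U}$ pointwise, so they prove the second claim of Theorem 1. They also prove Theorem 2(a) when $\rho\le16\rho_0$.

**Step 2: choosing two scales.** Now assume that $\rho>16\rho_0$. By continuity, some $\lambda\in(0,1]$ satisfies $r\lambda^2=L(\lambda)$. Write $L=L(\lambda)$ and $a_i=a_i(\lambda)$, and define $\mu>0$ by $\mu^2L=\rho/4$.

By (4), $\mu>2\lambda$. If $\mu>1$, then $R(\lambda,1)=2L+N(1)<\rho/2+\rho_0<\rho$, which is impossible. Thus $2\lambda<\mu\le1$.

Put $j=N(\mu)$. From $\rho\le R(\lambda,\mu)=\rho/2+j$ and from (4), we obtain

$$\rho/2\le j\le\rho_0/\mu^2\le L/4.\tag{14}$$

So $L':=\sum_{i>j}a_i\ge3L/4$. The set $\mathcal I=\{l:t_l\le\lambda\}$ contains only indices greater than $j$, and $|\mathcal I|\ge r-L\ge3r/4$.

**Step 3: producing $J_s$ from the small angles.** Let $X_0=\sum_{i>j}w_iw_i^T$. We use $X_0$ to cancel the term $J_s/t_s$ in $C_s$ for each $s\le j$.

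Fix $s\le j<i$ and $l\in\mathcal I$. Let $\phi_i\in[0^\circ,90^\circ]$ satisfy $\sin^2\phi_i=a_i$, and let $\xi,\xi_1,\xi_2,\xi_3$ be independent uniform signs. If $l\ne i$, choose $O_1,O_2$ such that

$$\begin{aligned}O_1w_i&=e_l+\xi t_ip_s,&O_2w_i&=\cos\phi_i\,e_l+\xi\sin\phi_i\,e_s+\xi_1t_ip_i,\\O_1w_l&=e_i+\xi_2t_lp_l,&O_2w_l&=e_i+\xi_3t_lp_l,\end{aligned}$$

and such that both fix every other $w_h$ with $h>j$. Such a map exists in $\mathcal G$. Indeed, the prescribed images of the $e_h$ with $h>j$ are orthonormal in $\widetilde{\mathcal U}$, and those of the $p_h$ are orthonormal in $\widetilde{\mathcal U}^\perp$. Averaging $O_1X_0O_2^T-X_0$ over the signs gives

$$t_i\sin\phi_i\,p_se_s^T-(1-\cos\phi_i)e_le_l^T-T_i-T_l\in\mathcal C(X_0).\tag{15}$$

If $l=i$, use only the prescription for $w_i$ and then add $-T_i$. The matrix $-T_i$ lies in $\mathcal C(X_0)$, as one sees by changing the sign of $p_i$ independently on the two sides. So (15) holds in this case too.

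Since $X_0$ is symmetric, $\mathcal C(X_0)$ is closed under transposition. We may therefore replace $p_se_s^T$ by $J_s/2$ in (15).

Let $\omega_i=\min\{1,\lambda/t_i\}$, with $\omega_i=1$ if $t_i=0$. Then $\omega_it_i=\lambda\sqrt{a_i}$. Multiply by $\omega_i$, sum over $i>j$, and average over $l\in\mathcal I$. This yields $\tfrac12\lambda L'J_s-B\in\mathcal C(X_0)$, where

$$B=\frac{\sum_{i>j}\omega_i(1-\cos\phi_i)}{|\mathcal I|}\sum_{l\in\mathcal I}e_le_l^T+\sum_{i>j}\omega_iT_i+\frac{\sum_{i>j}\omega_i}{|\mathcal I|}\sum_{l\in\mathcal I}T_l.$$

We have $1-\cos\phi_i\le a_i$ and $L'\le r\lambda^2$. For $i>j$, the $T_i$ are mutually orthogonal with $\|T_i\|_F^2\le3t_i^2$. So the three terms of $B$ have Frobenius norms at most $\lambda\sqrt{L'}$ times $2/\sqrt3$, $\sqrt3$ and $4/\sqrt3$, respectively. Thus $\|B\|_F^2\le27\lambda^2L'$. With $B'=2B/(\lambda L')$, we have shown that

$$J_s-B'\in\mathcal C(X_0)\quad(s\le j),\qquad\|B'\|_F^2\le144/L.\tag{16}$$

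**Step 4: combining the moves.** Put

$$H=\frac1j\sum_{s\le j}\Big(C_s+\frac{J_s-B'}{t_s}\Big)=W-\frac1j\sum_{s\le j}p_sp_s^T-\Big(\frac1j\sum_{s\le j}\frac1{t_s}\Big)B'.$$

The matrix $B'$ involves only indices greater than $j$, and $t_s>\mu$ for $s\le j$. By (14) and (16),

$$\|H-W\|_F^2\le\frac1j+\frac{144}{\mu^2L}\le\frac{578}\rho.$$

For $\epsilon>0$, let $X_\epsilon=X_0+\epsilon\sum_{s\le j}w_sw_s^T$. By (13), each $C_s$ lies in $\mathcal C(X_\epsilon)$. Each element of $\mathcal C(X_0)$ is a finite nonnegative combination of matrices $gX_0-X_0$, and $gX_\epsilon-X_\epsilon\to gX_0-X_0$ as $\epsilon\to0$. So there are $H_\epsilon\in\mathcal C(X_\epsilon)$ with $H_\epsilon\to H$. Since $\chi$ is continuous at $H$, Lemmas 3 and 5 give

$$K(f)\le\chi(H)\le2+2312\,k/\rho\le2400\,k/\rho.\qquad∎$$

For Remark 3, choose the $q_l$ inside $\widetilde{\mathcal U}$ and orthogonal to the $e_i$, and let $X=\sum_ie_ie_i^T$. Exchanging $e_i$ with $q_l$ and averaging gives $W-X/r\in\mathcal C(X)$. Lemmas 3 and 5 then give $K(f)\le2+4k/r$.

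## Appendix D. Proof of Theorem 3

### A. One Weight per Side

By symmetry, assume that $\lambda\le\gamma$. Let $j=\#\{i:t_i^2>\lambda\gamma\}$, and define $O$ as in Appendix B. Put $\hat u_i^\perp=-\sin\psi_i\,e_i+\cos\psi_i\,p_i$, and define $\hat v_l^\perp$ in the same way. Let

$$E=\sum_{i,l}O_{il}E_{il},\qquad E_{il}=\hat u_i\hat v_l^T-\mathbf 1_{\{i,l>j\}}\tan\psi_i\tan\psi_l'\,\hat u_i^\perp(\hat v_l^\perp)^T.$$

The correction to $\hat UO\hat V^T$ has column and row spaces orthogonal to $\hat U$ and $\hat V$. Its norm is at most $\max_{i>j}t_i^2/(\lambda\gamma)\le1$. A vector $p_i$ occurs in $E$ only if $\psi_i>0$, in which case $p_i\in\mathcal U+\widetilde{\mathcal U}$, and likewise for $p_l'$. So $G=QEQ'$ is a certificate.

In the bases $(e_i,p_i)$ and $(e_l',p_l')$, the entries of $E_{il}$ are bounded as follows.

- The upper left entry has modulus at most $1$.
- Each off-diagonal entry has modulus at most $\sin\psi_i+\sin\psi_l'$.
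- The lower right entry is $0$ if $i,l>j$, and is $\sin\psi_i\sin\psi_l'$ otherwise.

Since $a_l(\gamma)\le a_l(\lambda)$, it follows that

$$\|QE_{il}Q'\|_F^2\le\lambda^2\gamma^2+4\gamma^2\big(a_i(\lambda)+a_l(\lambda)\big)+\big(\mathbf 1_{\{i\le j\}}+\mathbf 1_{\{l\le j\}}\big)a_i(\lambda)a_l(\gamma).$$

The matrices $QE_{il}Q'$ are mutually orthogonal. Sum this bound against the doubly stochastic matrix $(O_{il}^2)$. By Birkhoff's theorem and the rearrangement inequality, the last term contributes at most $2\sum_{i\le j}a_i(\lambda)a_i(\gamma)$. Hence $\|G\|_F^2\le8S(\lambda,\gamma)$, and Lemma 2 gives the first claim.

### B. Arbitrary Weights

Let $S_0$ be (7) at $(\lambda_0,\gamma_0)$, with the last sum restricted to $t_i^2>4\lambda_0\gamma_0$. If $\min\{\lambda_0,\gamma_0\}\le1/4$, then $\lambda\gamma\ge4\lambda_0\gamma_0$, and $S(\lambda,\gamma)\le256S_0$ term by term. Otherwise $S(\lambda,\gamma)\le4r\le1024S_0$. So it suffices to prove that $K(f)\lesssim k/S_0$ for $f=f_{\Lambda,\Gamma}$.

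Use the vectors of Appendix C. For permutations $\pi,\pi'$ and numbers $x_i,y_i\in[0,t_i]$, let

$$X=\sum_iX_i\in\mathcal M,\qquad X_i=(e_{\pi(i)}+x_ip_i)(e_{\pi'(i)}+y_ip_i)^T.$$

Each $X_i$ occupies its own $2\times2$ block, and $f$ is additive over these blocks and the block of $W$. If $\alpha,\beta$ are the two weights in block $i$, then $f(X_i)^2=(\alpha^2+x_i^2)(\beta^2+y_i^2)$.

Suppose that, for some indices $i$, nonzero changes $\Delta_i$ within the blocks satisfy $f(X_i+\Delta_i)\le f(X_i)-d_i\|\Delta_i\|_F$ with $d_i>0$. Put

$$H=W+\frac1{\sum_id_i^2}\sum_i\frac{d_i\Delta_i}{\|\Delta_i\|_F}.$$

Since $f(W)=1$, convexity gives $f(X+\epsilon H)\le f(X)$ for small $\epsilon>0$. By Lemma 3,

$$K(f)\le2+4k\Big/\sum_id_i^2.\tag{17}$$

We can choose $\pi$ so that $\alpha\le\lambda_0$ in all blocks $i\le\lceil r/2\rceil$, or so that $\alpha\ge\lambda_0$ in all of them. The same holds independently for $\pi'$ and $\beta$. In these blocks we make one of four choices, omitting indices with $d_i=0$.

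1. Take $\alpha\ge\lambda_0$, $\beta\ge\gamma_0$, $x_i=y_i=0$ and $\Delta_i=-X_i$. Then $d_i=\lambda_0\gamma_0$ is valid.
2. Take $\alpha\le\lambda_0$, $\beta\ge\gamma_0$, $x_i=\min\{t_i,\lambda_0\}$ and $y_i=0$. Let $\Delta_i$ delete the entry $x_i$. The decrease of $f$ divided by $\|\Delta_i\|_F$ is $\beta x_i/(\sqrt{\alpha^2+x_i^2}+\alpha)$. So $d_i=\gamma_0\sqrt{a_i(\lambda_0)}/3$ is valid.
3. Exchange the two sides in choice 2. Then $d_i=\lambda_0\sqrt{a_i(\gamma_0)}/3$ is valid.
4. Take $\alpha\le\lambda_0$, $\beta\le\gamma_0$ and $x_i=y_i=t_i$. When $t_i^2>4\lambda_0\gamma_0$, let $\Delta_i$ delete the entry $t_i^2$. A $2\times2$ matrix $A$ has $\|A\|_*^2=\|A\|_F^2+2|\det A|$, so $f^2$ decreases by $t_i^4-2\alpha\beta t_i^2\ge t_i^4/2$. The decrease of $f$ divided by $\|\Delta_i\|_F$ is thus at least $t_i^2/(4f(X_i))$. So $d_i=\sqrt{a_i(\lambda_0)a_i(\gamma_0)}/8$ is valid.

Each of the four parts of $S_0$ is a sum of $r$ non-increasing terms, so its first $\lceil r/2\rceil$ terms carry at least half of it. One of the choices therefore gives $\sum_id_i^2\ge S_0/512$. As $S_0\le4r\le k$, (17) completes the proof. ∎

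## Appendix E. Proof of Corollary 1

*Comparing $\rho$ with $\rho_0$.* If $t_i\le\mu$, then $\mu^2a_i(\lambda)\ge t_i^2$. Every other index is counted by $N(\mu)$. Hence $R(\lambda,\mu)\ge\rho_0$.

For the upper bound, take $\mu^2=\min\{\rho_0,r^{-1/3}\}$ and $\lambda^2=\min\{\mu^2,\sqrt{\rho_0/r}\}$. Then $\mu^2\sqrt{r\rho_0}\le r^{1/3}\rho_0$. By (4), both $\mu^2r\lambda^2$ and $\mu^2L(\lambda)$ are at most $r^{1/3}\rho_0$. If $\mu^2=r^{-1/3}$, then so is $N(\mu)$. Otherwise $t_1^2\le\rho_0=\mu^2$, and $N(\mu)=0$.

*Comparing $\rho_w$ with $\rho$.* Theorems 2(a) and 3 give $\rho\lesssim\rho_w$. For the upper bound, fix $\lambda\le\mu$ and write $R=R(\lambda,\mu)\ge\rho_0$. If $\mu\ge r^{-1/3}$, then (4) gives

$$S(\lambda,\sqrt\mu)\le R/\mu+\rho_0+\rho_0/\mu\le3r^{1/3}R.$$

Otherwise let $\nu=\min\{\mu,t_1\}$. Then $\nu^2\le\min\{\rho_0,r^{-2/3}\}$ and $N(\nu)=N(\mu)$, so

$$S(\nu,\nu)\le r\nu^4+2\rho_0+N(\mu)\le4r^{1/3}R.$$

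*First row of Table I.* Here $r^{-1/3}\le\rho_0\le2r^{-1/3}$. If $\mu<t_1$, then $R\ge N(\mu)\ge1$. If $\mu\ge t_1$, then

$$R\ge r^{-1/3}\big(r\lambda^2+r\min\{1,r^{-4/3}/\lambda^2\}\big)\ge1.$$

Also $S(t_2,t_2)\le6$. Thus $\rho\asymp\rho_w\asymp1$.

*Second row of Table I.* Taking $\mu=t_1$ and $\lambda\to0$ gives $\rho=\rho_0=r^{-2/3}$. If $\lambda\gamma\ge t_1^2$, then $S\ge rt_1^4=r^{-1/3}$. Otherwise we may assume that $\lambda<t_1$, and then

$$S\ge\gamma^2+\min\{1,t_1^2/\gamma^2\}\ge t_1=r^{-1/3}.$$

Together with $\rho_w\le4r^{1/3}\rho$, this gives $\rho_w\asymp r^{-1/3}$. ∎
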